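# On Constant-Factor Distributed Scheduling of Coded Broadcasts under Primary Interference

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study back-pressure scheduling for network-coded multicast under primary interference, where a node may broadcast losslessly to any set of its neighbors at the rate of the weakest link. Cui, Chen and Ho gave a distributed scheduler that attains a fraction $1/k$ of the maximum weight and of the capacity region. Here $k=\min\{K,\kappa\}$, $K$ is the maximum degree plus one, and $\kappa$ is the largest number of sinks in a session plus one. We remove the dependence on $k$. A randomized scheduler with polynomial local computation attains an expected fraction $2/5-\epsilon$ of the maximum weight. A second one, with an extra factor $2^k$ in local computation, attains $0.54-\epsilon$. Both use $O(\epsilon^{-3}\log K)$ rounds of collision-free control messages. In connected networks with bounded arrivals, they stabilize any fixed fraction of the capacity region below $2/5$ and $0.54$, respectively. Unless NP = RP, no fraction above $1-1/e$ of the maximum weight can be guaranteed within either computation bound. For fixed $\epsilon$, the number of rounds is optimal up to a factor $O(\log\log K)$.**

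***Index Terms*—Wireless networks, broadcast advantage, network coding, back-pressure, hypergraph matching, randomized rounding.**

## I. Introduction

A wireless transmission can reach several neighbors at once, and network coding lets each of them carry it toward a different sink. To benefit from this, a scheduler must choose both the transmitters and their listeners. Under primary interference the chosen broadcasts must be node-disjoint. Back-pressure control therefore calls for a maximum weighted hypergraph matching in every time slot.

Cui, Chen and Ho [1] approximate this matching by selecting locally heaviest hyperedges. Their main guarantee [1, Theorems 3 and 5] is a fraction $1/k$ of the maximum weight and of the capacity region, where $k=\min\{K,\kappa\}$. It weakens as neighborhoods and multicast groups grow, which is when broadcast is most useful.

Better algorithms for general hypergraph matching cannot remove this loss. For hyperedges of size $k$, the best fraction achievable in polynomial time is $(4+o(1))/k$ unless NP $\subseteq$ BPP, even with a central controller [2], [3].

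In this paper we use a property of back-pressure weights that general weights lack. The weight of a broadcast can be divided among its receivers so that losing a receiver costs at most its share. A broadcast thus remains useful when only some of its receivers are available. In the lossless, weakest-link rate model of [1], this leads to the following guarantees on a network with node set $\mathcal N$.

| Scheduler | Fraction of maximum weight | Rounds | Computation |
|---|---|---|---|
| Locally greedy [1] | $1/k$ | $O(\lvert\mathcal N\rvert)$ | local search over sets of up to $k-1$ neighbors |
| Set packing [2], [3] | $(4+o(1))/k$ | centralized | polynomial in the number of hyperedges, for fixed $k$ |
| Scheduler A | $2/5-\epsilon$, expected | $O(\epsilon^{-3}\log K)$ | local, polynomial |
| Scheduler B | $0.54-\epsilon$, expected | $O(\epsilon^{-3}\log K)$ | local, $2^k$ times a polynomial |

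For small $\epsilon$, Scheduler A improves the fraction in [1] whenever $k\ge3$, and Scheduler B improves it for every $k\ge2$. Both improve on general set packing by a factor of order $k$. For the smallest values of $k$, other methods remain better. For example, $2/3-\epsilon$ is achievable centrally when $k=3$ [4].

Section II discusses earlier work, and Section III gives the model. Section IV relates the weights to the capacity region. The schedulers and their analysis are in Section V. Section VI gives limits on further improvement, and Section VII concludes.

## II. Related Work

Back-pressure control originates in [5] and was extended to coded multicast in [6]. The effect of approximate scheduling on stability is studied in [7]. Randomized comparison of schedules [8] attains the whole capacity region, but it comes with no polynomial backlog bound in general.

For coded wireless networks, [9] gives an approximation that depends on the conflict degree, and [10] treats claw-free conflict graphs. Cai and Yeung [11] study capacity under primary interference. For one single-source session on an acyclic network with unit rates, they show that a two-phase tree schedule attains at least half of the capacity. We allow any number of sessions and arbitrary link rates.

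Distributed algorithms for weighted matching in hypergraphs of rank $k$ attain fractions of order $1/k$ [12], [13]. A fraction $1-\epsilon$ is possible in polylogarithmically many rounds if computation and message size are unrestricted [14].

The closest constant-factor results concern two related problems. Kutiel and Rawitz [15] obtain $1/2$ for packing stars with additive arc weights. Configuration linear programs give $1-1/e$ for auctions with fractionally subadditive valuations and demand queries [16], [17]. Our weights are fractionally subadditive, but each bidder (transmitter) is also an item (receiver), and Scheduler A uses no demand oracle.

Several of our tools come from earlier work. The pricing algorithm combines multiplicative prices, as in [18], with multiplicatively growing link budgets, as in [19]. The rounding builds on exponential clocks [20] and on attenuation in ordered contention resolution [21]. The hardness proof adapts a standard reduction from maximum coverage to auctions; see [16].

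## III. Preliminaries

### A. Network Model

Let $\mathcal G$ be an undirected connectivity graph on $\mathcal N$. Write $N(i)$ for the neighbors of $i$, and put $N[i]=N(i)\cup\{i\}$ and $K=\max_i|N[i]|$. Each ordered pair of neighbors has a rate $r_{ij}>0$.

A *hyperarc* is a pair $(i,J)$ with $\emptyset\ne J\subseteq N(i)$. Its rate is $r_{iJ}=\min_{j\in J}r_{ij}$, as in [1, (23) and (39)]. A *schedule* $\pi$ is a set of hyperarcs whose node sets $\{i\}\cup J$ are pairwise disjoint.

In one *round*, each node may send a constant number of numerical values to each neighbor. As in [1], control messages do not collide. Nodes know $K$ and the rates of their own links, and they use private randomness. Input data are rational. Generating or comparing the random real numbers of Section V-C counts as one operation.

### B. Network Coding

Session $m\in\mathcal M$ has a source set $\mathcal S_m$ and a disjoint sink set $\mathcal T_m$. Coding takes place within sessions. Put $\kappa=1+\max_m|\mathcal T_m|$ and $k=\min\{K,\kappa\}$.

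The capacity region $\mathbf\Lambda$ is that of [1]. It consists of the rate vectors $\{x^{ms}\}\ge0$ for which there are flows $g,f\ge0$ and a probability distribution $\{\alpha_\pi\}$ on schedules such that

$$\sum_{J}\sum_{j\in J}g^{mst}_{iJj}-\sum_{(l,I):\,i\in I}g^{mst}_{lIi}=x^{ms}\,\mathbf 1\{i=s\}\qquad(i\ne t),\tag{1}$$

$$\sum_{s}\sum_{j\in J}g^{mst}_{iJj}\le f^m_{iJ},\qquad \sum_m f^m_{iJ}\le r_{iJ}\sum_{\pi\ni(i,J)}\alpha_\pi .\tag{2}$$

Here and below, $s$ ranges over $\mathcal S_m$ and $t$ over $\mathcal T_m$.

## IV. Back-Pressure with Broadcast and Network Coding

Let $q_i^{mst}\ge0$ be queue lengths or congestion prices, with $q_t^{mst}=0$. Each node knows its own values and those of its neighbors. Put $d_{ij}^{mt}=\max_s[q_i^{mst}-q_j^{mst}]^+$. The weight of a hyperarc is

$$w(i,J)=r_{iJ}\max_m\sum_{t}\max_{j\in J}d_{ij}^{mt}.\tag{3}$$

Let $w(\pi)$ be the total weight of a schedule, and let $W^*=W^*(q)=\max_\pi w(\pi)$. This is the link scheduling problem of [1].

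A scheduled hyperarc serves a session attaining the maximum in (3). For each sink $t$ of that session, it offers rate $r_{iJ}$ to one pair $(s,j)$ with the largest queue difference, provided the difference is positive.

The following standard facts connect $W^*$ to the capacity region.

*Proposition 1:* Every $x\in\mathbf\Lambda$ satisfies $\sum_{m,s,t}q_s^{mst}x^{ms}\le W^*(q)$. If $\mathcal G$ is connected and $r_{\min}=\min r_{ij}$, then $W^*(q)\ge r_{\min}\|q\|_\infty/|\mathcal N|$.

*Proof:* Multiply (1) by $q_i^{mst}$, sum, and apply (2). This gives

$$\sum q_s^{mst}x^{ms}=\sum g_{iJj}^{mst}\,(q_i^{mst}-q_j^{mst})\le\sum_{(i,J),m}f_{iJ}^m\sum_t\max_{j\in J}d_{ij}^{mt}\le\sum_\pi\alpha_\pi w(\pi)\le W^*.$$

For the second claim, take a largest entry $q_i^{mst}$ and a path from $i$ to $t$. Since $q_t^{mst}=0$, some link of the path has difference at least $\|q\|_\infty/|\mathcal N|$. That link alone is a schedule. □

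## V. Link Scheduling

Both schedulers first compute a fractional schedule and then round it.

### A. Problem Formulation

*Definition 1 (**plan**):* A plan $C$ at node $i$ consists of a session $m$, a rate $\rho\in\{r_{ij}:j\in N(i)\}$, and numbers $z_{tj}\ge0$ for $t\in\mathcal T_m$ and $j\in N(i)$. We require $\sum_jz_{tj}\le1$ for each $t$, and $z_{tj}=0$ whenever $r_{ij}<\rho$. The plan is *integral* if every $z_{tj}$ is $0$ or $1$.

The *usage* of a plan is $\xi_i(C)=1$ at its own node, $\xi_j(C)=\max_tz_{tj}$ for $j\in N(i)$, and zero elsewhere. Its *receivers* are the neighbors with $\xi_j(C)>0$. The *share* of a neighbor and the *value* of the plan are

$$v_j(C)=\rho\sum_td_{ij}^{mt}z_{tj},\qquad v(C)=\sum_{j\in N(i)}v_j(C).$$

*Deleting* receiver $j$ means setting $z_{tj}=0$ for all $t$. This preserves integrality and all other shares and usages.

Three facts follow from (3).

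- **(F1)** Each hyperarc $(i,J)$ has an integral plan at $i$ of value $w(i,J)$ whose receivers lie in $J$. To obtain it, take $\rho=r_{iJ}$, a best session, and a best receiver for each sink.
- **(F2)** If $J$ is a nonempty set of receivers of $C$, then $w(i,J)\ge\rho\sum_t\max_{j\in J}d_{ij}^{mt}$.
- **(F3)** $v_j(C)\le\xi_j(C)\,w(i,\{j\})$ for every $j\in N(i)$.

*Definition 2 (**fractional schedule**):* A fractional schedule is a finitely supported family $\lambda_C\ge0$ with $\sum_C\lambda_C\xi_j(C)\le1$ for every node $j$. Its value is $v(\lambda)=\sum_C\lambda_Cv(C)$.

### B. Pricing Algorithm

The algorithm may be run either over all plans or over integral plans only. Each node $j$ posts a price $p_j$. A plan $C$ is *profitable* if

$$v(C)>\sum_jp_j\xi_j(C),\quad\text{and}\quad v_j(C)>p_j\xi_j(C)\ \text{ for each of its receivers } j.\tag{4}$$

A plan satisfying the first condition becomes profitable when the receivers violating the second are deleted.

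Fix $0<\delta\le1/10$ with $1/\delta$ an integer, and set

$$R=\lceil\delta^{-3}(1+\ln 8K)\rceil,\qquad U=\delta(1+2\delta)R.$$

**Algorithm 1: Distributed pricing.**

1. Each node $j$ computes $\mu_j=\sum_{l\in N(j)}\big[w(j,\{l\})+w(l,\{j\})\big]$. It sets $p_j=\mu_j$, and $\omega_{ij}=1$ for all $i\in N[j]$.
2. Repeat the following $R$ times.
   - **Offer.** Node $j$ sends each $i\in N[j]$ its price and the budget $b_{ij}=\omega_{ij}/\sum_{l\in N[j]}\omega_{lj}$.
   - **Buy.** Node $i$ sets $u_{ij}=0$ for $j\in N[i]$ and maintains $Z_i=\{j\in N[i]:u_{ij}=b_{ij}\}$. While some profitable plan $C$ at $i$ has zero usage on $Z_i$, it buys the largest amount $a$ of $C$ for which $u_{ij}+a\xi_j(C)\le b_{ij}$ for all $j$. It then adds $a\xi_j(C)$ to each $u_{ij}$.
   - **Update.** Node $j$ receives the numbers $u_{ij}$ and doubles each $\omega_{ij}$ with $u_{ij}=b_{ij}$. It rounds $u_j=\sum_{i\in N[j]}u_{ij}$ up to the nearest multiple $\bar u_j$ of $\delta^2$, and multiplies $p_j$ by $(1+\delta\bar u_j)/(1+\delta^2)$.
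3. Let $\lambda_C$ be the total amount of $C$ bought, divided by $U$.

The budgets of a node sum to one, so $u_j\le\bar u_j\le1$. We number the iterations $n=0,\dots,R-1$.

*Proposition 2:* The output $\lambda$ is a fractional schedule. For each $i$ and each $j\in N[i]$, at most $2\delta R$ iterations end with $j\in Z_i$.

*Proof:* By (F3), no profitable plan uses $j$, as transmitter or as receiver, when $p_j\ge\mu_j$. A node with $\mu_j=0$ is therefore never used. For any other node, the price can rise only while it is below $\mu_j$, so $p_j\le(1+\delta)\mu_j$ throughout. Since $1+\delta\bar u_j\ge(1+\delta)^{u_j}$, we get

$$\sum_nu_j(n)\le1+\frac{R\ln(1+\delta^2)}{\ln(1+\delta)}\le1+\delta(1+\delta)R\le U-\ln K.\tag{5}$$

The last step uses $1+\ln K\le\delta^2R$. This proves feasibility.

In one iteration, $\sum_l\omega_{lj}$ is multiplied by one plus the sum of the exhausted budgets of $j$. This factor is at most $1+u_j\le e^{u_j}$. By (5), the final value of $\omega_{ij}$ is at most $Ke^{U-\ln K}=e^U$. Hence it doubles at most $U/\ln2\le2\delta R$ times. □

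*Theorem 1:* Algorithm 1 uses $2R+1$ rounds. Over all plans, its local computation is polynomial in $1/\delta$ and the size of the local data. Over integral plans, it is at most $2^k$ times such a polynomial. In both cases, $v(\lambda)\ge(1-9\delta)W^*$.

*Proof:* Initialization takes one round and each iteration takes two. Every purchase enlarges $Z_i$, so a node makes at most $K+1$ searches per iteration.

A search maximizes $v(C)-\sum_jp_j\xi_j(C)$ over plans avoiding $Z_i$, separately for each of at most $|\mathcal M|K$ pairs $(m,\rho)$. Over all plans this is a linear program, with constraints $z_{tj}\le\xi_j$ in place of the maxima.

Over integral plans there are two options. One is to try all subsets of $N(i)$. The other is a dynamic program that scans the pairs $(j,t)$ in lexicographic order. Its state is the set of sinks already assigned, together with one bit recording whether the current $j$ has been paid for. The cheaper option costs $2^k$ times a polynomial.

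Prices and budgets have polynomial bit length, because $\bar u_j$ is rounded and $\omega_{ij}\le2^R$. The amounts bought in one iteration solve a triangular linear system of order at most $K$, so they also have polynomial bit length.

It remains to bound the value, and we may assume $W^*>0$. Let $P_n$ be the sum of the prices before iteration $n$, and $P_R$ their final sum. Let $V_n$ be the total value bought in iteration $n$.

Represent an optimal schedule by integral plans, using (F1). At the end of iteration $n$, discard its plan at $i$ if $i\in Z_i$. Otherwise delete from that plan the receivers in $Z_i$. Let $W_n$ be the value that remains.

No remaining plan satisfies the first condition of (4) at the prices of iteration $n$, since buying has stopped. These plans use disjoint sets of nodes, so $W_n\le\min\{P_n,W^*\}$. By Proposition 2, each share is missing in at most $4\delta R$ iterations. Therefore

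$$\sum_n\min\{P_n,W^*\}\ge(1-4\delta)RW^*.\tag{6}$$

Profitability gives $\sum_jp_ju_j\le V_n$. With $\bar u_j\le u_j+\delta^2$, this yields

$$P_{n+1}\le\frac{(1+\delta^3)P_n+\delta V_n}{1+\delta^2}\le P_n+\delta V_n-\delta^2(1-2\delta)P_n.$$

Define $\Phi(P)=P$ for $0\le P\le W^*$ and $\Phi(P)=W^*(1+\ln(P/W^*))$ for $P\ge W^*$. This function is concave and nonnegative. It satisfies $0<\Phi'\le1$ and $P\Phi'(P)=\min\{P,W^*\}$. Hence

$$\Phi(P_{n+1})-\Phi(P_n)\le\delta V_n-\delta^2(1-2\delta)\min\{P_n,W^*\}.\tag{7}$$

Each directed link shares a node with fewer than $4K$ others, so the directed links can be partitioned into $4K$ schedules. Thus $P_0\le8KW^*$, and $\Phi(P_0)\le\delta^3RW^*$. Summing (7) and applying (6), we obtain

$$\sum_nV_n\ge\delta RW^*\big[(1-2\delta)(1-4\delta)-\delta\big]\ge(1-7\delta)\,\delta RW^*.$$

Division by $U$ completes the proof. □

### C. Randomized Rounding

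Given a fractional schedule, let

$$y_i=\sum_{C\text{ at }i}\lambda_C,\qquad y_{ij}=\sum_{C\text{ at }i}\lambda_C\,\xi_j(C)\quad(j\ne i).$$

Node $i$ knows these numbers. They satisfy $y_{ij}\le y_i$ and

$$y_j+\sum_{l\ne j}y_{lj}\le1.\tag{8}$$

**Algorithm 2: Rounding by stamps and deadlines.**

1. Independently of the others, each node $i$ draws at most one plan, a *deadline* $T_i\in[0,\infty]$, and a *stamp* $\theta_{ij}\in[0,\infty]$ for each receiver $j$ of that plan. All other stamps $\theta_{ij}$ are infinite. Finite stamps are sent to their receivers.
2. If the smallest stamp received by $j$ is less than $T_j$, then $j$ *listens* to its sender and informs it. Ties are broken arbitrarily.
3. A node that does not listen transmits to the nodes that listen to it, if there are any.

This takes two rounds and always produces a schedule. We say that $i$ *serves* $j$ if $i$ transmits and $j$ listens to $i$.

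We give two rules for step 1. Both satisfy, for distinct nodes $l,i,j$ and finite $a,b\ge0$,

$$\Pr[\theta_{li}>a,\ \theta_{lj}>b]\ge e^{-y_{li}a-y_{lj}b},\tag{9}$$

and, for distinct $i,j$,

$$\Pr[\theta_{ji}>a,\ T_j>b]\ge e^{-y_{ji}a}\Pr[T_j>b].\tag{10}$$

*Proposition 3:* Assume (9) and (10). Condition on a draw of node $i$ in which $T_i=a$ and $\theta_{ij}=b$ are finite. Then

$$\Pr[i\text{ serves }j]\ge e^{-(1-y_i)a-(1-y_j-y_{ij})b}\,\Pr[T_j>b].$$

*Proof:* Node $i$ serves $j$ if the event in (10) occurs and the event in (9) occurs for every $l\notin\{i,j\}$. These events depend on the draws of distinct nodes, so they are independent. Multiply their bounds and apply (8). □

The first rule applies to arbitrary plans.

**Rule A.** Let $\beta_i=\max\{3/4,y_i\}$ and $h_i=\ln(1/\beta_i)/(1-y_i)$, with $h_i=1$ if $y_i=1$. Node $i$ draws plan $C$ with probability $\lambda_C/\beta_i$. It then sets $T_i=h_i$ and draws independent exponential stamps of rates $\beta_i\xi_j(C)$. With the remaining probability $1-y_i/\beta_i$, it draws no plan and sets $T_i=\infty$.

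*Theorem 2:* For every fractional schedule $\lambda$, Rule A produces a schedule $\pi$ with $E[w(\pi)]\ge\frac25v(\lambda)$.

*Proof:* Given the plan of $l$, the probability in (9) is $\exp(-\beta_l(a\xi_i+b\xi_j))$, where $\xi=0$ if there is no plan. Since $E[\beta_l\xi_i]=y_{li}$ and $E[\beta_l\xi_j]=y_{lj}$, Jensen's inequality gives (9).

If $b<h_j$, the event $T_j>b$ is certain, and the same argument gives (10). If $b\ge h_j$, that event means that $j$ has no plan. Then $\theta_{ji}=\infty$, and (10) holds again.

Define the nonincreasing function $G_j(b)=e^{-(1-y_j)b}\Pr[T_j>b]$. We have $e^{-(1-y_i)h_i}=\beta_i$. By Proposition 3, given its draw, node $i$ serves a receiver $j$ with probability at least $\beta_iG_j(\theta_{ij})$.

Fix the plan $C$ of $i$ and a sink $t$. For each $j$ with $z_{tj}>0$, put

$$\theta'_j=\theta_{ij}\,\xi_j(C)/z_{tj}\ \ge\ \theta_{ij}.$$

These variables are independent and exponential, with rates $\beta_iz_{tj}$. For the analysis, add an independent exponential variable of rate $\beta_i(1-\sum_jz_{tj})$, infinite if this rate is zero.

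Call $j$ the *witness* of $t$ if $\theta'_j$ is the smallest of all these variables. This has probability $z_{tj}$. Conditional on it, $\theta'_j$ is distributed as $X/\beta_i$, where $X$ is exponential with mean one. So the probability that $j$ is the witness and is served is at least

$$z_{tj}\,\beta_i\,E[G_j(X/\beta_i)]\ge z_{tj}\,\beta_i\,E[G_j(4X/3)].$$

Each sink has at most one witness. By (F2), the weight of the broadcast of $i$ is at least the sum of $\rho d_{ij}^{mt}$ over the pairs $(t,j)$ in which $j$ is a served witness of $t$. Plan $C$ is drawn with probability $\lambda_C/\beta_i$, so

$$E[w(\pi)]\ge v(\lambda)\,\min_jE[G_j(4X/3)].$$

Write $y=y_j$ and $\psi=e^{-3h_j/4}$. Then

$$E[G_j(4X/3)]=\frac34\int_0^\infty e^{-(7/4-y)b}\Pr[T_j>b]\,db=\frac{3(1-y\psi)}{7-4y}.$$

This is at least $2/5$ exactly when $y(15\psi-8)\le1$.

If $y\ge3/4$, then $h_j\ge1$ and $\psi\le e^{-3/4}<8/15$, so the inequality holds.

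On $[0,3/4]$ we have $\psi(y)=\exp(-c_0/(1-y))$ with $c_0=\frac34\ln\frac43$. This function is concave there, because $c_0<2(1-y)$. At $y=0.4$ its value is below $0.698$ and its slope lies in $[-0.419,-0.418]$. The tangent at that point gives $\psi(y)\le0.866-0.418y$. Hence

$$y(15\psi-8)\le y(4.99-6.27y)\le\frac{4.99^2}{4\cdot6.27}<1.\qquad\square$$

For integral plans it is better to generate the deadline and all stamps of a node from one random number. For $c>0$, define

$$\varphi_c(\zeta)=-\frac{\ln(1-c\zeta)}c=\sum_{n\ge1}\frac{c^{n-1}\zeta^n}{n}\qquad(0\le\zeta<1/c),$$

and put $\varphi_c(\zeta)=\infty$ for $\zeta\ge1/c$. Let $\varphi_0(\zeta)=\zeta$. The series shows that $\varphi_c(\zeta)$ is nondecreasing and convex in $c$.

**Rule B.** A node with $y_i=0$ draws no plan and sets $T_i=\infty$. Any other node draws plan $C$ with probability $\lambda_C/y_i$ and, independently, a uniform $\zeta\in[0,1/y_i)$. For each receiver $j$, let $\sigma_{ij}$ be the point of $[1/3,2/3]$ nearest to $y_{ij}/y_i$, and let $c_{ij}=y_{ij}/\sigma_{ij}$. The node sets

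$$T_i=\frac{y_i}{y_i+1/12}\,\varphi_{y_i}(\zeta),\qquad\theta_{ij}=\varphi_{c_{ij}}(\zeta).$$

*Proposition 4:* If $\lambda$ is supported on integral plans, Rule B satisfies (9) and (10).

*Proof:* Suppose $y_{li}>0$. Node $i$ is a receiver of the plan of $l$ with probability $y_{li}/y_l$. Hence

$$\Pr[\theta_{li}\le a]\le\sigma_{li}(1-e^{-c_{li}a}).\tag{11}$$

By convexity, $\Pr[\theta_{li}>a]\ge e^{-y_{li}a}$. This proves (9) when $y_{li}$ or $y_{lj}$ is zero, so assume both are positive.

If $\sigma_{li}+\sigma_{lj}\le1$, a union bound and Jensen's inequality show that the left side of (9) is at least

$$(1-\sigma_{li}-\sigma_{lj})+\sigma_{li}e^{-c_{li}a}+\sigma_{lj}e^{-c_{lj}b}\ge e^{-y_{li}a-y_{lj}b}.$$

Otherwise both $\sigma_{li}$ and $\sigma_{lj}$ exceed $1/3$, which forces $c_{li},c_{lj}\ge y_l$. Both stamps are then at least $X=\varphi_{y_l}(\zeta)$. This variable is exponential with rate $y_l$ and independent of the plan.

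We may therefore generate $X$ and the plan as the time and label of the first point among independent Poisson processes, one of rate $\lambda_C$ for each plan $C$ at $l$. The event in (9) occurs if no process whose plan uses $i$ has a point in $[0,a]$, and none whose plan uses $j$ has a point in $[0,b]$. The probability of this is at least $e^{-y_{li}a-y_{lj}b}$.

Inequality (10) is trivial if $y_j=0$. Otherwise, condition on the plan of $j$. Each of the two events is then either certain or of the form $\zeta>\text{constant}$, so they are nonnegatively correlated. Since $T_j$ is independent of the plan, the left side of (10) is at least $\Pr[\theta_{ji}>a]\Pr[T_j>b]$. The bound following (11) finishes the proof. □

*Theorem 3:* For every fractional schedule $\lambda$ supported on integral plans, Rule B produces a schedule $\pi$ with $E[w(\pi)]\ge v(\lambda)/1.85\ge0.54\,v(\lambda)$.

*Proof:* An integral plan assigns each sink to at most one receiver. By (F2), the weight of a broadcast is at least the sum of the shares of the served receivers. It thus suffices to prove the following for each plan $C$ at $i$ with $\lambda_C>0$ and each receiver $j$ of $C$: with probability at least $\lambda_C/1.85$, node $i$ draws $C$ and serves $j$.

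Write $y=y_i$, $x=y_{ij}$ and $c=c_{ij}$, and put

$$A=\frac{y(1-y)}{y+1/12},\qquad B=\frac{13}{12}-x,\qquad\alpha=A+y=\frac{13y}{12y+1}\le1.$$

The pair $(C,\zeta)$ has density $\lambda_C\,d\zeta$, and $\Pr[T_j>b]\ge e^{-(y_j+1/12)b}$. By Propositions 3 and 4, the required probability is at least $\lambda_CI$, where

$$I=\int_0^{1/\max\{y,c\}}e^{-A\varphi_y(\zeta)-B\varphi_c(\zeta)}\,d\zeta.$$

We show that $I\ge1/1.85$. First, the arithmetic–geometric mean inequality gives

$$H:=\frac{13}{12}+\alpha-\frac y3=\frac{79}{36}-\frac{13}{12(12y+1)}-\frac{12y+1}{36}\le\frac{79}{36}-2\sqrt{\frac{13}{432}}<1.85.\tag{12}$$

*Case 1: $x\ge y/3$.* Either $c=y$, or $x>2y/3$ and $c=3x/2$. In both situations $c\ge y$ and $c-x\le2y/3$. Using $\varphi_y\le\varphi_c$, we get

$$I\ge\int_0^{1/c}(1-c\zeta)^{(A+B)/c}\,d\zeta=\frac1{A+B+c}\ge\frac1H.$$

*Case 2: $x<y/3$.* Now $c=3x<y$. Convexity in $c$ gives $\varphi_c\le\varphi_y-(1-c/y)(\varphi_y-\zeta)$. Put

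$$D=A+B+y=H+\frac{y-c}3,$$

so that $B=D-\alpha$ and $D\le25/12$. Apply $e^z\ge1+z$ and substitute $b=\varphi_y(\zeta)$. This yields

$$I\ge\int_0^\infty e^{-Db}\left[1+B\Big(1-\frac cy\Big)\Big(b-\frac{1-e^{-yb}}y\Big)\right]db=\frac1D\left[1+\frac{B(y-c)}{D(D+y)}\right].$$

If $D\le1.85$, we are done. Otherwise $D\in[1.85,25/12]$, and it is enough to show

$$D-\nu(y-c)\le1.85,\qquad\text{where }\ \nu=\frac{1.85\,(D-\alpha)}{D(D+y)}.\tag{13}$$

Suppose $y\le3/4$, so that $\alpha\le0.975$. The quadratic $1.85(D-0.975)-D(D+0.75)/3$ is concave and exceeds $0.01$ at both ends of $[1.85,25/12]$. Hence $\nu\ge1/3$, and (13) follows from (12).

Suppose $y>3/4$. The quadratic $1.85(D-1)-0.29D(D+1)$ is concave and exceeds $0.04$ at both ends of the interval. Hence $\nu\ge0.29$, and

$$D-\nu(y-c)\le H+\Big(\frac13-0.29\Big)y=\frac{13}{12}+\frac{13y}{12y+1}-0.29y.$$

The last expression decreases for $y\ge3/4$ and is below $1.841$ at $y=3/4$. This proves (13). □

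### D. Combined Algorithms

Given $0<\epsilon<1$, take $\delta=1/\lceil10/\epsilon\rceil$. **Scheduler A** runs Algorithm 1 over all plans and rounds by Rule A. **Scheduler B** runs Algorithm 1 over integral plans and rounds by Rule B. Let $\eta=2/5$ for Scheduler A and $\eta=0.54$ for Scheduler B.

The next two theorems are our main result. They replace the factor $1/k$ in [1, Theorems 3 and 5] by an absolute constant.

*Theorem 4:* For every network of Section III and all weights of the form (3), each scheduler uses $O(\epsilon^{-3}\log K)$ rounds and returns a schedule $\pi$ with

$$E[w(\pi)]\ge(\eta-\epsilon)W^*.$$

The local computation of Scheduler A is polynomial in $1/\epsilon$ and the size of the local data. That of Scheduler B is at most $2^k$ times such a polynomial.

*Proof:* The schedulers use $2R+3$ rounds. Theorems 1–3 give the computation bounds and $E[w(\pi)]\ge\eta(1-9\delta)W^*\ge(\eta-\epsilon)W^*$. □

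As in [1] and [6], stability refers to the virtual queues $Q_i^{mst}\ge0$, with $Q_t^{mst}=0$. They start from a fixed finite state and satisfy

$$Q_i^{mst}(\tau+1)\le\big[Q_i^{mst}(\tau)-\mathrm{out}_i^{mst}(\tau)\big]^++\mathrm{in}_i^{mst}(\tau)+a^{ms}(\tau)\,\mathbf 1\{i=s\}.\tag{14}$$

Here "out" and "in" are the rates offered according to Section IV. The arrivals $a^{ms}(\tau)$ lie in $[0,a_{\max}]$ and have conditional mean $x^{ms}$ given the past. In each slot the scheduler is run on $q=Q(\tau)$ with fresh randomness. Put $r_{\max}=\max r_{ij}$ and

$$B_0=|\mathcal N|\Big(\sum_m|\mathcal S_m||\mathcal T_m|\Big)\big[r_{\max}^2+(r_{\max}+a_{\max})^2\big].$$

*Theorem 5:* Let $\mathcal G$ be connected, let $0<\epsilon<\eta/2$, and let $x\in(\eta-2\epsilon)\mathbf\Lambda$. Under the arrival assumptions above, each scheduler stabilizes the queues, and

$$\limsup_{L\to\infty}\frac1L\sum_{\tau<L}E\|Q(\tau)\|_\infty\le\frac{|\mathcal N|\,B_0}{2\epsilon\,r_{\min}}.$$

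*Proof:* We use the usual quadratic drift argument [5]–[7]. A node belongs to at most one scheduled hyperarc, so each offered rate in (14) is at most $r_{\max}$. The service rule gives

$$\sum_{i,m,s,t}Q_i^{mst}\,(\mathrm{out}_i^{mst}-\mathrm{in}_i^{mst})=w(\pi).$$

Square (14) and sum over all queues. Theorem 4 and Proposition 1 give

$$\begin{aligned}
E\big[\|Q(\tau+1)\|_2^2-\|Q(\tau)\|_2^2\ \big|\ Q(\tau)=Q\big]
&\le B_0-2(\eta-\epsilon)W^*(Q)+2\sum_{m,s,t}Q_s^{mst}x^{ms}\\
&\le B_0-2\epsilon W^*(Q)\\
&\le B_0-2\epsilon\,r_{\min}\|Q\|_\infty/|\mathcal N|.
\end{aligned}$$

Take expectations, sum over $\tau<L$, and divide by $L$. □

## VI. Limits on Performance

Known lower bounds carry over to weights of the form (3). We use the following two.

- **Maximum coverage** [22, Theorem 5.3 and its construction]. For each $\epsilon>0$, consider a universe $\mathcal U$, an integer $\ell$, and a family of subsets whose sizes are bounded in terms of $\epsilon$. It is NP-hard to distinguish the case where $\ell$ sets cover $\mathcal U$ from the case where any $\ell$ sets cover at most $(1-1/e+\epsilon)|\mathcal U|$ elements.
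- **Distributed matching** [23]. A constant approximation of maximum matching in graphs of maximum degree $\Delta$ needs $\Omega(\log\Delta/\log\log\Delta)$ rounds. This holds even for randomized algorithms with unrestricted messages and computation.

*Theorem 6:* The following hold even when all link rates equal one.

1. Unless NP = RP, no randomized algorithm guarantees $E[w(\pi)]\ge(1-1/e+\epsilon)W^*$ for a fixed $\epsilon>0$ while running in polynomial time for each fixed $\kappa$.
2. A distributed algorithm that guarantees a fixed positive fraction of $W^*$ in expectation needs $\Omega(\log K/\log\log K)$ rounds in the worst case.

*Proof:* In both parts set $q_i^{mst}=1$ for all $i\ne t$. Then $d_{ij}^{mt}=\mathbf 1\{j=t\}$, and so $w(i,J)=\max_m|\mathcal T_m\cap J|$.

For the first part, take a coverage instance with parameter $\epsilon/2$. Join $\ell$ new nodes to every element of $\mathcal U$. Make each set the sink set of a session whose source is one of the new nodes. Then $\kappa$ is bounded, and only hyperarcs from the new nodes have positive weight.

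By assigning each covered element to one chosen set, we see that $W^*$ is the largest number of elements covered by $\ell$ sets. If $\mathcal U$ can be covered, the assumed algorithm returns weight above $(1-1/e+\epsilon/2)|\mathcal U|$ with probability at least $\epsilon/2$. In the other case it never does. Hence NP = RP.

For the second part, take any graph on nodes $1,\dots,n$. For each node $j$, create a session with sole sink $j$ and source $j+1$ modulo $n$. These data reveal nothing about the graph, and every hyperarc has weight one. Keeping one receiver of each hyperarc turns a schedule into a matching of the same weight, using one extra round. Conversely, every matching gives a schedule. The claim now follows from [23]. □

## VII. Conclusion

Under primary interference and weakest-link broadcast rates, the efficiency of distributed back-pressure scheduling need not fall as neighborhoods and multicast groups grow. For fixed $\epsilon$, $O(\log K)$ rounds suffice for an expected fraction $2/5-\epsilon$ of the maximum weight with polynomial local computation, and for $0.54-\epsilon$ with an extra factor $2^k$. Two questions remain open: whether polynomial computation can reach the second constant, and where the best constant with the extra factor lies between $0.54$ and $1-1/e$.
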